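# Square-Root Dependence on the Effective Dimension in Kernel Mixture Markov Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study self-play in two-player zero-sum kernel mixture Markov games. Li, Zhou, Gu and Jordan (2022) bounded the cumulative duality gap over $T$ episodes by $\tilde O(\mathrm{poly}(H)\,\Gamma\sqrt T)$, where $H$ is the horizon and $\Gamma$ is the effective dimension. That bound is vacuous once $\Gamma\ge\sqrt T$. We give an algorithm with regret $\tilde O(H^6\sqrt{\Gamma T})$ for every kernel and every sequence of initial states fixed in advance. The bound has no burn-in term, is polylogarithmic in the number of actions, and does not depend on the number of states. The algorithm plays Markov policies and runs in polynomial time with the same integration oracle as before. Its dependence on $\Gamma$ and $T$ is optimal up to logarithms, and no algorithm attains it when the initial states are chosen adaptively. We also treat misspecified models.

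## 1 Introduction

Zero-sum Markov games (MGs) model sequential competition between two players. In self-play, one learner controls both players in an unknown game. In each episode it pays the duality gap of the policies that it executes. When the state space is large, learning requires a structural assumption on the dynamics.

Li et al. (2022) introduced *kernel mixture MGs*, in which the transition law is linear in an unknown element of a reproducing kernel Hilbert space (RKHS). Their main theorem gives regret $\tilde O(H^2\Gamma\sqrt T)$. A Bernstein-type variant improves the leading term to $\tilde O(H^{3/2}\Gamma\sqrt T)$ when $\Gamma\ge H$. In infinite dimension, however, $\Gamma$ often grows polynomially with $T$, so the exponent of $\Gamma$ determines the learning rate. For kernel bandits, regret $\tilde O(\sqrt{\Gamma T})$ is attainable (Valko et al., 2013). This raises a question: *can an efficient algorithm learn kernel mixture Markov games at the rate $\sqrt{\Gamma T}$?*

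We show that it can. Our contributions are as follows.

(i) We propose `KernelCascade-VTR`. It sends each episode to a randomly chosen regression in an ordered family, so that no regression influences its own design. This removes $\Gamma$ from the confidence radius. Exploration is directed by a concave potential, and a repair step keeps the exploring policies close to equilibrium.

(ii) We prove regret $\tilde O(H^6\sqrt{\Gamma T})$ and a sample complexity that is linear, rather than quadratic, in $\Gamma$. If $\Gamma=\tilde O(T^\varrho)$, the regret exponent falls from $1/2+\varrho$ to $(1+\varrho)/2$, which is below one for every $\varrho<1$.

(iii) We show that $\sqrt{\Gamma T}$ is optimal up to logarithms, and we extend the upper bound to misspecified models.

The improvement has two costs. The power of $H$ is larger than in Li et al. (2022). Also, the initial states, although arbitrary, must not react to the learner's history. Proposition 6.1 shows that the second restriction cannot be dropped.

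**Notation.** Let $[n]=\{1,\dots,n\}$ and $y_+=\max\{y,0\}$. Projection onto an interval is written $\Pi_{[l,u]}$, and $\Delta(\cdot)$ is the probability simplex. For a matrix $M$ indexed by pairs of actions, $M(\sigma)$ is its mean under a joint distribution $\sigma$. We write $M(\pi,\nu)=M(\pi\otimes\nu)$ and $\operatorname{val}M=\max_\pi\min_\nu M(\pi,\nu)$. The notation $\tilde O$ hides polylogarithmic factors in $H$, $T$, $1/\delta$ and the number of actions. Informal bounds assume $\Gamma\ge1$ and treat the norm bound and the regularization parameter as constants.

## 2 Related Work

**Online learning with kernel function approximation.** Value-targeted regression (VTR) for mixture models is due to Jia et al. (2020) and Ayoub et al. (2020). Its self-normalized confidence radius (Abbasi-Yadkori et al., 2011) contributes a factor $\sqrt\Gamma$. In bandits, layered data splitting removes this factor (Auer, 2002; Chu et al., 2011; Valko et al., 2013). Increasing the regularization instead gives the weaker exponent $1/2+\varrho/(1+\varrho)$ (Whitehouse et al., 2023). Jin (2026) showed that adaptive contexts force regret $\Omega(d^{3/4}\sqrt T)$ in dimension $d$. Vakili (2024) asked for order-optimal regret in single-agent kernel MDPs, and Hu and Simchi-Levi (2026) settled the Sobolev case. Their model is not a mixture model.

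**Two-player MGs with function approximation.** Bai and Jin (2020) and Xie et al. (2020) explore by playing an equilibrium of upper and lower confidence bounds. Chen et al. (2022) obtained the leading term $\tilde O(dH^{3/2}\sqrt T)$ for linear mixture MGs with $d\ge H$. Their matching lower bound uses exponentially many actions in $d$, so it is consistent with our result. For linear MGs, Li, Di, Zhao and Gu (2027) obtained $\tilde O(dH^{3/2}\sqrt T+d^6H^5)$. They showed that standard equilibrium backups cannot be monotone, and used a separate uncertainty envelope to overcome this. All these bounds are at least linear in the dimension. To our knowledge, those of Li et al. (2022) are the best previous bounds for kernel mixture MGs.

**Techniques we build on.** Besides VTR and layered splitting, we use:

- random assignment of episodes to layers (Lykouris et al., 2021);
- nested confidence bounds (Azar et al., 2017);
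- conservative policy mixing (Kakade and Langford, 2002);
- sampled look-ahead trees (Kearns et al., 2002), in the analysis only.

Our potential plays a role similar to the uncertainty envelope above. It adds a Tsallis-type power (Audibert and Bubeck, 2009) and a gap penalty in the spirit of inverse gap weighting (Foster and Rakhlin, 2020). Its convergence in logarithmically many rounds parallels the John ellipsoid iteration of Cohen et al. (2019). The main new steps are the contraction of this potential through the Bellman recursion (Appendix B.1) and the repair of exploring policies (Appendix B.2).

## 3 Preliminaries

### 3.1 Two-player Markov games

The game has a state space $\mathcal S$, a finite action set $\mathcal A$ of size $A$ for each player, and horizon $H$. The rewards $r_h\in[-1,1]$ are known and the transitions $\mathbb P_h$ are unknown. We write $z=(x,a,b)$ and $\mathbb P_hV(z)=\mathbb E[V(x_{h+1})\mid z_h=z]$. The state space may be infinite. Ties are broken by a fixed measurable rule.

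Let $V_h^{\pi,\nu}$ be the value of a Markov policy $\pi$ of the max-player against a Markov policy $\nu$ of the min-player. Let $V_h^{*,\nu}$ and $V_h^{\pi,*}$ be the best-response values. For a joint Markov policy $\sigma$ with marginals $\pi,\nu$, put
$$\operatorname{Gap}(\sigma;x)=V_1^{*,\nu}(x)-V_1^{\pi,*}(x)\in[0,2H].$$
In episode $t$ the learner executes a joint Markov policy $\sigma^{(t)}$ from state $x_1^t$. As in Li et al. (2022),
$$\operatorname{Regret}(T)=\sum_{t=1}^T\operatorname{Gap}(\sigma^{(t)};x_1^t).$$
We take $T\ge2$. The sequence $x_1^1,\dots,x_1^T$ is arbitrary and unknown, but fixed before play. By conditioning, this also covers i.i.d. initial states.

### 3.2 Kernel mixture model

There is a known feature map $\phi$ into an RKHS $\mathcal H$ such that $\mathbb P_h(x'|z)=\langle\phi(x'|z),\theta_h^*\rangle$, with $\|\theta_h^*\|\le B$. Let $\phi_V(z)=\sum_{x'}\phi(x'|z)V(x')$, read as an integral for continuous transitions. Then
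$$\mathbb P_hV(z)=\langle\phi_V(z),\theta_h^*\rangle .$$
The features satisfy $\|\phi_V(z)\|\le1$ whenever $|V|\le1$. Following Li et al. (2022), we assume an integration oracle for the weighted kernel $k_{V,V'}(z,z')=\langle\phi_V(z),\phi_{V'}(z')\rangle$, and we use their complexity measure.

**Definition 3.1.** For $\lambda>0$, the effective dimension is
$$\Gamma=\Gamma_K(T,\lambda)=\sup\ \tfrac12\log\det\Big(I+\lambda^{-1}\big[k_{V_i,V_{i'}}(z_i,z_{i'})\big]_{i,i'\in[T]}\Big).$$
The supremum is over all $z_1,\dots,z_T$ and all $V_1,\dots,V_T:\mathcal S\to[-H,H]$.

## 4 Algorithm

The algorithm maintains $J$ levels of estimates. Level $j$ refines level $j-1$, using data collected by a policy computed from the lower levels. Set
$$\alpha=\frac1{8H},\qquad \zeta=\frac{\alpha}{A^2T},\qquad L=\Big\lceil\frac{\log(1/\zeta)}{\log(1+\alpha)}\Big\rceil,\qquad q=1-\frac1L,$$
$$\gamma=1-\frac1{2L},\qquad J=\lceil2L\log T\rceil,\qquad \kappa_j=\gamma^{J-j}\quad(j\le J).$$
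Let $R$ be the least integer with $\gamma^R\le1/(32H^2)$. Note that $8H\le L=O(H\log(AHT))$ and $\kappa_0\le1/T$.

All functions below are redefined in each episode. We display the episode as an extra superscript only when needed.

**Values and potential.** Level $j$ consists of functions $\overline Q_h^j$, $\underline Q_h^j$ and $U_h^j$ of $z$. The first two are confidence bounds, and the third measures remaining uncertainty. For $j\le0$ they are the constants
$$\overline Q_h^j=-\underline Q_h^j=H-h+1,\qquad U_h^j=2H(1+\alpha)^{2(H-h)}.$$
At every level, let $\overline V_h^j(x)=\operatorname{val}\overline Q_h^j(x,\cdot,\cdot)$ and $\underline V_h^j(x)=\operatorname{val}\underline Q_h^j(x,\cdot,\cdot)$. For $\sigma\in\Delta(\mathcal A^2)$ with marginals $\pi,\nu$, define a lower estimate of its one-step gap,
$$g_h^j(x,\sigma)=\Big(\max_a\underline Q_h^j(x,a,\nu)-\min_b\overline Q_h^j(x,\pi,b)\Big)_+ .$$
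It is convex in $\sigma$.

We also need a piecewise linear version of $(p+\zeta)^q$. On the grid $\mathcal G=\{\zeta(1+\alpha)^i:0\le i\le L+1\}$, let
$$\psi_v(p)=v^{-1/L}\big(q(p+\zeta)+v/L\big),\qquad\psi(p)=\min_{v\in\mathcal G}\psi_v(p).$$
The *potential* is
$$W_h^j(x)=\max_{\sigma\in\Delta(\mathcal A^2)}\Big\{\sum_{a,b}U_h^j(x,a,b)\,\psi(\sigma(a,b))-\kappa_j\,g_h^j(x,\sigma)\Big\},\tag{1}$$
and $\tilde\sigma_h^j(x)$ denotes a maximizer. Concavity spreads $\tilde\sigma$ over the uncertain actions, while the penalty discourages play that is known to be far from equilibrium. The functions $\overline V,\underline V,W$ vanish at step $H+1$.

**Regression.** Each $(j,h)\in[J]\times[H]$ owns a set $\mathcal D_h^j$ of past episodes and three *targets* $f\in\{\overline V_{h+1}^j,\underline V_{h+1}^j,W_{h+1}^j\}$. Each target has its own regression. Let $f^\tau$ be the version of $f$ in episode $\tau$, and let $\phi_\tau=\phi_{f^\tau}(z_h^\tau)$. Put
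$$\Lambda=9\lambda I+\sum_{\tau\in\mathcal D_h^j}\phi_\tau\phi_\tau^\top,\qquad\hat\theta=\Lambda^{-1}\sum_{\tau\in\mathcal D_h^j}\phi_\tau f^\tau(x_{h+1}^\tau),\qquad w_f(z)=\|\phi_f(z)\|_{\Lambda^{-1}}.$$
The upper and lower estimates of $\mathbb P_hf$ are
$$\overline{\mathbb P}f=\langle\phi_f,\hat\theta\rangle+\beta w_f+H/T,\qquad\underline{\mathbb P}f=\langle\phi_f,\hat\theta\rangle-\beta w_f-H/T.\tag{2}$$
For $h=H,\dots,1$, level $j\ge1$ is defined pointwise by
$$\begin{aligned}
\overline Q_h^j&=\Pi_{[\underline Q_h^{j-1},\,\overline Q_h^{j-1}]}\big[r_h+\overline{\mathbb P}\,\overline V_{h+1}^j\big],\\
\underline Q_h^j&=\Pi_{[\underline Q_h^{j-1},\,\overline Q_h^{j}]}\big[r_h+\underline{\mathbb P}\,\underline V_{h+1}^j\big],\\
U_h^j&=\Pi_{[\overline Q_h^j-\underline Q_h^j,\;U_h^{j-1}]}\big[\overline{\mathbb P}\,W_{h+1}^j\big].
\end{aligned}\tag{3}$$

**Policies.** The policy $\tilde\sigma^j$ may be exploitable, because a deviating opponent can steer toward states where it explores heavily. We repair it using the coarser level $j-R$. Fix $(h,x)$, let $\tilde\pi,\tilde\nu$ be the marginals of $\tilde\sigma_h^j(x)$, and put $C_h=(4(H-h)+1)/\kappa_j$. Choose
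$$\begin{aligned}
\nu_0&\in\arg\min_{\nu'}\max_a\ \big(\underline Q_h^{j-R}+C_hU_h^{j-R}\big)\big(x,a,(1-\alpha)\tilde\nu+\alpha\nu'\big),\\
\pi_0&\in\arg\max_{\pi'}\min_b\ \big(\overline Q_h^{j-R}-C_hU_h^{j-R}\big)\big(x,(1-\alpha)\tilde\pi+\alpha\pi',b\big).
\end{aligned}\tag{4}$$
The *exploring policy* of level $j$ is
$$\sigma_h^j(x)=(1-\alpha)\tilde\sigma_h^j(x)+\alpha\,\pi_0\otimes\nu_0 .$$
The *safe policy* $\sigma^{\rm safe}_h(x)$ is the product of a maximin strategy of $\underline Q_h^J(x,\cdot,\cdot)$ and a minimax strategy of $\overline Q_h^J(x,\cdot,\cdot)$.

> **Algorithm 1: `KernelCascade-VTR`**
>
> **Input:** $\beta,\lambda>0$ and $0<\eta\le1/(HJ)$. All sets $\mathcal D_h^j$ start empty.
>
> For $t=1,\dots,T$:
> 1. Define all levels and policies from the current data by (1)–(4).
> 2. Draw an independent label $I_t$. It equals each $(j,h)\in[J]\times[H]$ with probability $p_j=\eta\kappa_j^2$, and equals "safe" otherwise.
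> 3. If $I_t$ is "safe", play $\sigma^{\rm safe}$ from $x_1^t$.
> 4. If $I_t=(j,h)$, play $\sigma^{j-1}$ from $x_1^t$ and add $t$ to $\mathcal D_h^j$.

**Computational efficiency.** Let $\mathbf K$ be the Gram matrix of the $\phi_\tau$, let $\mathbf y$ be the vector of responses, and let $\mathbf k=(k_{f^\tau,f}(z_h^\tau,z))_\tau$. Then
$$\langle\phi_f(z),\hat\theta\rangle=\mathbf k^\top(\mathbf K+9\lambda I)^{-1}\mathbf y,\qquad 9\lambda\,w_f(z)^2=k_{f,f}(z,z)-\mathbf k^\top(\mathbf K+9\lambda I)^{-1}\mathbf k .$$
Problems (1) and (4) and the matrix games are linear programs of size polynomial in $A$ and $L$. Evaluating all levels at one state therefore takes $\mathrm{poly}(A,H,T)$ operations and oracle calls. As in Li et al. (2022), summation over next states is left to the oracle.

## 5 Main Results

Fix $\delta\in(0,1)$ and set
$$M=\Big\lceil\frac{40AHJT}{\delta}\Big\rceil,\qquad\ell=\min\big\{7H\log M,\ \log(|\mathcal S|M^2)\big\},\qquad\beta=3H\sqrt{2\ell}+3\sqrt\lambda B.\tag{5}$$
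The radius $\beta$ does not involve $\Gamma$, and the algorithm does not need to know $\Gamma$. The first lemma justifies this radius.

**Lemma 5.1.** Fix an episode $t$, a pair $(j,h)$, one of its targets $f$, and a point $z$. With probability at least $1-2e^{-\ell}$,
$$|\langle\phi_f(z),\hat\theta\rangle-\mathbb P_hf(z)|\le\beta w_f(z).$$

Define the width of level $j$, and its mean under the policy that collects that level's data, by
$$\omega_h^j=\min\Big\{3H,\ \sum_f(\overline{\mathbb P}f-\underline{\mathbb P}f)\Big\},\qquad\varepsilon_j(x)=\mathbb E_{\sigma^{j-1}}\Big[\sum_{h=1}^H\omega_h^j(z_h)\,\Big|\,x_1=x\Big].$$
The first sum is over the three targets of $(j,h)$. The next lemma says that the potential contracts up to this width, and that it controls every gap.

**Lemma 5.2.** With probability at least $1-\delta/3$, the following hold in every episode $t$ at $x=x_1^t$:
$$\begin{aligned}
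\text{(a)}\quad&W_1^j(x)\le qW_1^{j-1}(x)+3\varepsilon_j(x)+2/T&&(1\le j\le J),\\
\text{(b)}\quad&\operatorname{Gap}(\sigma^j;x)\le9H\,W_1^{j-R}(x)/\kappa_j+1/T&&(0\le j<J),\\
\text{(c)}\quad&\operatorname{Gap}(\sigma^{\rm safe};x)\le W_1^J(x)+1/T.
\end{aligned}$$

**Theorem 5.3 (Regret).** Run Algorithm 1 on a kernel mixture MG with any $\lambda>0$, with $\beta$ as in (5), and with $\eta=1/(H^4J)$. With probability at least $1-\delta$,
$$\operatorname{Regret}(T)=O\Big(\beta H^{9/2}\sqrt{T\,(1+\Gamma_K(T,\lambda))}\ \log^2(AHT)\Big).$$
The implied constant is universal.

**Remark 5.4.** For constant $B$ and $\lambda=1+1/T$, the choice of Li et al. (2022), the bound is $\tilde O(H^6\sqrt{\Gamma T})$ on any state space. It is $\tilde O(H^{11/2}\sqrt{\Gamma T})$ if $\log|\mathcal S|$ counts as a logarithmic factor. For fixed $H$, this improves both bounds of Li et al. (2022) by a factor $\sqrt\Gamma$, up to logarithms. For linear mixture MGs it gives $\tilde O(H^6\sqrt{dT})$. The earlier bounds remain better when $\Gamma$ is smaller than a fixed power of $H$.

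**Corollary 5.5 (Sample complexity).** Suppose $x_1^t=x_1$ for all $t$. Run Algorithm 1 with $\beta$ as in (5) and $\eta=1/(HJ)$. Output the safe policy of an episode that minimizes $W_1^{J,t}(x_1)$. With probability at least $1-\delta$, its gap is $\tilde O(\beta H^3\sqrt{(1+\Gamma)/T})$.

For constant $B$ and $\lambda$, the output is thus an $\epsilon$-approximate Nash equilibrium once $T$ exceeds $\tilde O(H^9\Gamma/\epsilon^2)$. The corresponding requirement in Li et al. (2022) is $\tilde O(H^4\Gamma^2/\epsilon^2)$.

## 6 Lower Bounds and Misspecification

### 6.1 Lower bounds

Part (a) below is the classical bandit lower bound (Auer et al., 2002), placed in our model. Part (b) transfers the lower bound of Jin (2026).

**Proposition 6.1.** For every $d,H\ge2$ there is a class of kernel mixture MGs with $A=d$, $B=\sqrt2$ and $\Gamma_K(T,1)=O(d\log(HT))$ on which every learner satisfies the following.

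(a) If $T\ge d$, then for some game and some fixed initial state, $\mathbb E\operatorname{Regret}(T)\ge(H-1)\sqrt{dT}/16$.

(b) If $H=2$ and $T\ge d^2$, then for some game and some adaptive choice of initial states, $\mathbb E\operatorname{Regret}(T)\ge c\,d^{3/4}\sqrt{T/\log T}-2$. Here $c>0$ is universal.

By (a), Theorem 5.3 has the optimal worst-case dependence on $\Gamma$ and $T$, up to logarithms. By (b) with $T=d^2$, no algorithm achieves it for adaptive initial states.

### 6.2 Misspecification

**Theorem 6.2.** Replace the exact model by the assumption that $|\mathbb P_hV(z)-\langle\phi_V(z),\theta_h^*\rangle|\le\iota$ for all $h$, $z$ and $|V|\le1$, where $\iota$ is known. Enlarge each half-width in (2) by $3H\iota\,(1+|\mathcal D_h^j|^{1/2}w_f)$. Then Theorem 5.3 holds with the additional term $O\big(H^3\iota T\sqrt{1+\Gamma}\,\log(AHT)\big)$.

## 7 Conclusions

With non-adaptive initial states, kernel mixture MGs can be learned at the rate $\sqrt{\Gamma T}$, in polynomial time given the integration oracle. Two questions remain open. One is the optimal power of $H$ at this rate. The other is the optimal power of $\Gamma$ for adaptive initial states and polynomially many actions, which lies between $3/4$ and $1$.

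# Appendix

Appendix A establishes properties of the potential. Appendix B analyzes one episode with valid confidence intervals. Appendix C proves the results of Section 5, and Appendix D proves those of Section 6.

## A Properties of the Potential

**Lemma A.1.** Let $p\in[0,1]$ and $y=p+\zeta$.

(a) For all $s\ge0$ and $v\in\mathcal G$, we have $s\,y^q\le\psi_v(p)+(s^L-1)v^q/L$. In particular, $\psi(p)\ge p$.

(b) $\psi(p)\le(1+\alpha)y$ and $\psi(p)\le(1+\alpha)^{1/L}y^q$.

(c) If $v\in\mathcal G$ and $\psi_v(p)=\psi(p)$, then $\psi(p)\le(1+\alpha)v^q$ and $v^q\le(1+\alpha)^2y$.

*Proof.* Weighted AM–GM gives $s(y/v)^q\le qy/v+s^L/L$. Multiplying by $v^q$ proves (a). Taking $s=1$ gives $\psi(p)\ge y^q\ge p$.

By the choice of $L$, every $v\in\mathcal G$ satisfies $v^{-1/L}\le1+\alpha$, and $\max\mathcal G\ge1+\alpha>y$. For (b), take $v\in\mathcal G$ with $v\le y<(1+\alpha)v$ and use $\psi_v(p)\le v^{-1/L}y$.

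For (c), note that $\partial_v\psi_v(p)=(q/L)v^{-1-1/L}(v-y)$. A minimizing grid point is therefore adjacent to $y$, so $y/(1+\alpha)\le v\le(1+\alpha)y$. The two claims follow from $\psi_v(p)=v^q(qy/v+1/L)$ and $v^q=v\cdot v^{-1/L}$. ∎

The next lemma holds whether or not the confidence intervals are correct.

**Lemma A.2.** For all $j\le J$ and $h\in[H]$, pointwise:

(a) $\underline Q_h^{j-1}\le\underline Q_h^j\le\overline Q_h^j\le\overline Q_h^{j-1}$ and $\overline Q_h^j-\underline Q_h^j\le U_h^j\le U_h^{j-1}\le3H$. Also $g_h^j\ge g_h^{j-1}$.

(b) $U_h^j(x,\sigma)\le W_h^j(x)+\kappa_jg_h^j(x,\sigma)$ for all $\sigma$.

(c) $0\le\overline V_h^j-\underline V_h^j\le W_h^j\le W_h^{j-1}\le2H(1+\alpha)^{2(H-h+1)}\le3H$.

*Proof.* Part (a) follows from (3) by induction on $j$. The same induction shows that the intervals in (3) are nonempty. Part (b) follows from (1) and $\psi(p)\ge p$.

For (c), fix $j,h,x$. Let $\pi$ be maximin for $\overline Q$ and let $\nu$ be minimax for $\underline Q$. Then $g(\pi\otimes\nu)=(\underline V-\overline V)_+=0$. By (a) and (b),
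$$\overline V-\underline V\le(\overline Q-\underline Q)(\pi,\nu)\le U(\pi,\nu)\le W.$$
Monotonicity of $W$ follows from (a) and $\kappa_j\ge\kappa_{j-1}$. Finally, Lemma A.1(b) gives $\sum_{a,b}\psi(\sigma(a,b))\le(1+\alpha)(1+A^2\zeta)\le(1+\alpha)^2$. The upper bounds follow from $U_h^{j-1}\le U_h^0$ and $2e^{1/4}<3$. ∎

For $0\le y'\le y$ define
$$\Psi(y',y)=(y')^L/y^{L-1},\qquad\Psi(0,0)=0.$$
On this domain $\Psi\le y'$. Moreover, $\Psi$ is increasing and $L$-Lipschitz in $y'$, and decreasing in $y$. The following lemma bounds the new potential using only the *old* maximizer.

**Lemma A.3.** Let $0\le U'\le U$ be vectors indexed by $u\in\mathcal A^2$. Let $0\le g\le g'$ be continuous convex functions on $\Delta(\mathcal A^2)$. Let
$$W=\max_\sigma\Big\{\sum_uU_u\psi(\sigma_u)-g(\sigma)\Big\},$$
with maximizer $\tilde\sigma$, and define $W'$ in the same way from $U',g'$. If $W'\ge0$, then
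$$\Psi(W',W)\le(1+\alpha)^4\sum_u(\tilde\sigma_u+\zeta)\,\Psi(U_u',U_u).$$

*Proof.* Clearly $W'\le W$, and we may assume $W'>0$. Coordinates with $U_u=0$ contribute nothing and are omitted from the sums below.

Write each $\psi(\sigma_u)$ as a minimum over distributions on $\mathcal G$. The minimax theorem gives distributions $\xi_u$ on $\mathcal G$ such that
$$\sum_uU_u\,\mathbb E_{v\sim\xi_u}\psi_v(\sigma_u)-g(\sigma)\le W\qquad\text{for all }\sigma.\tag{6}$$
Taking $\sigma=\tilde\sigma$ shows that $\xi_u$ is supported on points with $\psi_v(\tilde\sigma_u)=\psi(\tilde\sigma_u)$. Put
$$m_u=\mathbb E_{v\sim\xi_u}v^q,\qquad S=\sum_um_uU_u,\qquad S'=(1+\alpha)\sum_um_u\Psi(U'_u,U_u),\qquad\vartheta=(S'/S)^{1/L}.$$
Since $W'>0$, both $S$ and $S'$ are positive. Lemma A.1(c) and $g\ge0$ give
$$W\le(1+\alpha)S,\qquad m_u\le(1+\alpha)^2(\tilde\sigma_u+\zeta).\tag{7}$$

We claim that $W'\le\vartheta W$. This is immediate if $\vartheta\ge1$, so suppose $\vartheta<1$. Apply Lemma A.1(b), then Lemma A.1(a) with $s=(1+\alpha)^{1/L}U'_u/(\vartheta U_u)$, and average over $v\sim\xi_u$. For every $\sigma$ we get
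$$\frac{U'_u}{\vartheta}\psi(\sigma_u)\le U_u\,\mathbb E_{v\sim\xi_u}\psi_v(\sigma_u)+\frac{m_u}L\Big(\frac{(1+\alpha)\Psi(U'_u,U_u)}{\vartheta^L}-U_u\Big).$$
The last terms sum over $u$ to $(S'/\vartheta^L-S)/L=0$. Since $g'/\vartheta\ge g$, inequality (6) yields $W'/\vartheta\le W$, as claimed.

Therefore $\Psi(W',W)\le\vartheta^LW=S'W/S$, and (7) completes the proof. ∎

## B Analysis of One Episode

Call the estimates of an episode *valid* if
$$\underline{\mathbb P}f\le\mathbb P_hf\le\overline{\mathbb P}f$$
everywhere, for every $(j,h)\in[J]\times[H]$ and each of its targets. Throughout this appendix we assume validity and prove Lemma 5.2(a)–(c) with each right-hand side reduced by $1/T$.

We do not use the kernel structure or formula (2). The argument applies to any game with rewards in $[-1,1]$, action set $\mathcal A$, and any valid functions $\overline{\mathbb P}f,\underline{\mathbb P}f$ in (3).

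**Lemma B.1.** For all $j\le J$ and $h\in[H]$,
$$\overline Q_h^j\ge r_h+\mathbb P_h\overline V_{h+1}^j,\qquad\underline Q_h^j\le r_h+\mathbb P_h\underline V_{h+1}^j,\qquad U_h^j\ge\mathbb P_hW_{h+1}^j.\tag{8}$$
For $j\ge1$ we also have
$$U_h^j\le\mathbb P_hW_{h+1}^j+\omega_h^j.\tag{9}$$

*Proof.* For $j\le0$, (8) follows from the initialization and Lemma A.2(c). Let $j\ge1$ and assume (8) at level $j-1$. By Lemma A.2,
$$\underline Q_h^{j-1}\le r_h+\mathbb P_h\underline V_{h+1}^j\le r_h+\mathbb P_h\overline V_{h+1}^j\le\overline Q_h^{j-1},\qquad\mathbb P_hW_{h+1}^j\le U_h^{j-1}.$$
Validity then gives $\overline Q_h^j=\min\{\overline Q_h^{j-1},r_h+\overline{\mathbb P}\,\overline V_{h+1}^j\}$, which proves the first inequality. It follows that $\underline Q_h^j=\max\{\underline Q_h^{j-1},r_h+\underline{\mathbb P}\,\underline V_{h+1}^j\}$, which proves the second. The third follows from $U_h^j\ge\min\{U_h^{j-1},\overline{\mathbb P}W_{h+1}^j\}$.

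These formulas also give
$$U_h^j\le\max\big\{\overline{\mathbb P}\,\overline V_{h+1}^j-\underline{\mathbb P}\,\underline V_{h+1}^j,\ \overline{\mathbb P}W_{h+1}^j\big\}.$$
Now (9) follows from validity, $\overline V_{h+1}^j-\underline V_{h+1}^j\le W_{h+1}^j$ and $U_h^j\le3H$. ∎

### B.1 Contraction of the potential

Fix $j\in[J]$ and let $G_h=\Psi(W_h^j,W_h^{j-1})$, so that $W_h^j=G_h^{1/L}(W_h^{j-1})^q$. Hölder's inequality gives
$$\Psi(\mathbb P_hW_{h+1}^j,\mathbb P_hW_{h+1}^{j-1})\le\mathbb P_hG_{h+1}.$$
Both $U_h^j$ and $\mathbb P_hW_{h+1}^j$ lie in $[0,U_h^{j-1}]$. Use (9) and the Lipschitz property of $\Psi$, and then $U_h^{j-1}\ge\mathbb P_hW_{h+1}^{j-1}$. This yields
$$\Psi(U_h^j,U_h^{j-1})\le\Psi(\mathbb P_hW_{h+1}^j,U_h^{j-1})+L\omega_h^j\le\mathbb P_hG_{h+1}+L\omega_h^j.$$

Apply Lemma A.3 at a state $x$, with penalties $\kappa_{j-1}g_h^{j-1}\le\kappa_jg_h^j$. We have $\tilde\sigma^{j-1}\le\sigma^{j-1}/(1-\alpha)\le(1+\alpha)^2\sigma^{j-1}$. The terms multiplied by $\zeta$ sum to at most $3HA^2\zeta=3/(8T)$. Hence
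$$G_h(x)\le(1+\alpha)^6\Big(\mathbb E_{(a,b)\sim\sigma_h^{j-1}(x)}\big[(\mathbb P_hG_{h+1}+L\omega_h^j)(x,a,b)\big]+\frac3{8T}\Big).$$
Since $G_{H+1}=0$ and $(1+\alpha)^{6H}\le e^{3/4}<8/3$, unrolling gives $G_1(x)\le3L\varepsilon_j(x)+H/T$. By AM–GM and $L\ge H$,
$$W_1^j(x)\le qW_1^{j-1}(x)+G_1(x)/L\le qW_1^{j-1}(x)+3\varepsilon_j(x)+1/T.\tag{10}$$

### B.2 Gaps of the executed policies

Fix $0\le j<J$, and let $\pi,\nu$ be the marginals of $\sigma^j$. In this subsection, the symbols $\overline Q,\underline Q,\overline V,\underline V,U,W,g$ without a level refer to level $j-R$.

**Step 1: the unrepaired policy.** Fix $(h,x)$ and suppress it. Write $\tilde\sigma=\tilde\sigma_h^j(x)$. By Lemma A.2 and (1),
$$0\le W^j\le\sum_uU_u\psi(\tilde\sigma_u)-\kappa_jg(\tilde\sigma)\le W-(\kappa_j-\kappa_{j-R})\,g(\tilde\sigma).$$
Since $\kappa_{j-R}\le\kappa_j/2$, we obtain $g(\tilde\sigma)\le2W/\kappa_j$. Together with $\min_b\overline Q(\tilde\pi,b)\le\overline V$, this gives
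$$\max_a\underline Q(a,\tilde\nu)\le\overline V+2W/\kappa_j.\tag{11}$$

**Step 2: the repair.** Let $Q^+=\underline Q+C_hU$. Since $C_h\ge1$, we have $Q^+\ge\overline Q$. Consider an auxiliary bimatrix game with strategies $(\mu,\nu')$. The row player maximizes $Q^+(\mu,(1-\alpha)\tilde\nu+\alpha\nu')$, and the column player minimizes $\overline Q(\mu,\nu')$. Take a Nash equilibrium $(\mu,\nu')$. Only its existence is needed. Put $\hat\nu=(1-\alpha)\tilde\nu+\alpha\nu'$ and
$$X=Q^+(\mu,\hat\nu)=\max_aQ^+(a,\hat\nu),\qquad Y=\overline Q(\mu,\nu')=\min_b\overline Q(\mu,b).$$
Then $X\ge\overline Q(\mu,\hat\nu)\ge Y$, and so $g(\mu\otimes\hat\nu)\le X-Y$. Also $C_h\kappa_{j-R}\le4H\gamma^R\le\alpha$. By (11) and Lemma A.2(b),
$$\begin{aligned}
X&=(1-\alpha)\underline Q(\mu,\tilde\nu)+\alpha\underline Q(\mu,\nu')+C_hU(\mu,\hat\nu)\\
&\le(1-\alpha)(\overline V+2W/\kappa_j)+\alpha Y+C_hW+\alpha(X-Y).
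\end{aligned}$$
The terms in $Y$ cancel, leaving
$$X\le\overline V+\Big(\frac2{\kappa_j}+\frac{C_h}{1-\alpha}\Big)W.$$
Now $C_h/(1-\alpha)=C_h+C_h/(8H-1)\le C_h+1/\kappa_j$. The minimizer $\nu_0$ in (4) does at least as well as $\nu'$. With $D_h=4(H-h+1)/\kappa_j$, we conclude that
$$\max_a\,(\underline Q_h+C_hU_h)(x,a,\nu_h(x))\le\overline V_h(x)+D_hW_h(x).\tag{12}$$

**Step 3: backward induction.** We claim that $V_h^{*,\nu}\le\overline V_h+D_hW_h$. This holds at $H+1$. If it holds at $h+1$, then (8) and Lemma A.2(a) give
$$r_h+\mathbb P_hV_{h+1}^{*,\nu}\le\overline Q_h+D_{h+1}U_h\le\underline Q_h+(D_{h+1}+1)U_h\le\underline Q_h+C_hU_h.$$
The Bellman equation for the best response and (12) prove the claim at $h$.

Now exchange the players and replace $(r,\overline Q,\underline Q)$ by $(-r,-\underline Q,-\overline Q)$. This preserves $g$, $U$, $W$ and (8), and it swaps the two lines of (4). The same argument therefore gives $V_h^{\pi,*}\ge\underline V_h-D_hW_h$. Consequently,
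$$\operatorname{Gap}(\sigma^j;x)\le(1+2D_1)W_1^{j-R}(x)\le9H\,W_1^{j-R}(x)/\kappa_j.\tag{13}$$

**The safe policy.** Its marginals satisfy $\max_a\overline Q_h^J(x,a,\nu_h(x))=\overline V_h^J(x)$ and $\min_b\underline Q_h^J(x,\pi_h(x),b)=\underline V_h^J(x)$. Backward induction with (8) gives $V_h^{*,\nu}\le\overline V_h^J$ and $V_h^{\pi,*}\ge\underline V_h^J$. By Lemma A.2(c),
$$\operatorname{Gap}(\sigma^{\rm safe};x)\le W_1^J(x).\tag{14}$$

## C Proof of the Main Results

### C.1 Proof of Lemma 5.1

Write $(j',h')\prec(j,h)$ if $j'<j$, or if $j'=j$ and $h'>h$. By construction, the targets of $(j,h)$ and the policy $\sigma^{j-1}$ use only the data of pairs preceding $(j,h)$.

Realize the interaction with an independent random seed for every action draw and every transition. Condition on all labels. Condition also on all seeds except the step-$h$ transition seeds of the episodes labelled $(j,h)$. Since the initial states are fixed, induction on the episode shows that the following are now deterministic:

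- the data of all pairs preceding $(j,h)$;
- every episode's version of $\sigma^{j-1}$ and of the targets of $(j,h)$;
- the point $z_h^\tau$ of every episode $\tau$ labelled $(j,h)$.

Thus $\Lambda$, the $\phi_\tau$ and $\phi_f(z)$ are deterministic. The noises $e_\tau=f^\tau(x_{h+1}^\tau)-\mathbb P_hf^\tau(z_h^\tau)$ are independent and centered. By Lemma A.2, each lies in an interval of length $6H$. With $c_\tau=\phi_f(z)^\top\Lambda^{-1}\phi_\tau$,
$$\langle\phi_f(z),\hat\theta-\theta_h^*\rangle=\sum_{\tau\in\mathcal D_h^j}c_\tau e_\tau-9\lambda\,\phi_f(z)^\top\Lambda^{-1}\theta_h^*,\qquad\sum_\tau c_\tau^2\le w_f(z)^2.\tag{15}$$
Since $\Lambda\succeq9\lambda I$, the bias term is at most $3\sqrt\lambda Bw_f(z)$ in absolute value. By Hoeffding's inequality, the noise term exceeds $3H\sqrt{2\ell}\,w_f(z)$ in absolute value with probability at most $2e^{-\ell}$. ∎

### C.2 Proof of Lemma 5.2

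Suppose first that $\ell=\log(|\mathcal S|M^2)$. By Lemma 5.1 and a union bound, the estimates are valid in all episodes, except with probability $6A^2HJT/M^2\le\delta/3$. Then (10), (13) and (14) prove the lemma.

Now suppose that $\ell=7H\log M$. Fix an episode $t$ and sample a tree independently of the run. Its root carries the state $x_1^t$. For each joint action $(a,b)$, a node at step $h\le H$ carrying $x$ has $M^3$ children. Their states are drawn independently from $\mathbb P_h(\cdot|x,a,b)$.

The *tree game* has the nodes as its states. Its transition $\mathbb P'_h$ moves to a uniformly chosen child of the chosen joint action. Rewards, policies and all functions of episode $t$ are evaluated at a node through the state it carries. These functions still satisfy (1), (3) and (4).

There are at most $HM^{5H}$ pairs of a non-leaf node and a joint action. Fix one, with associated point $z$ and step $h$, and fix one of the $3J$ targets $f$ for that step.

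- The point $z$ is independent of the run. So the bound of Lemma 5.1 fails at $z$ with probability at most $2e^{-\ell}$.
- Given $z$ and the run, the children are i.i.d. So $|\mathbb P_h'f-\mathbb P_hf|>H/T$ has probability at most $2\exp(-M^3/(18T^2))\le2e^{-\ell}$.

If neither failure occurs for any pair and target, then by (2) the estimates are valid for the tree game. Let $\rho_t$ be the conditional probability, given the run, that they are not valid. Then
$$\mathbb E\rho_t\le12HJM^{5H}e^{-\ell}\le12HJ/M^2.$$
By Markov's inequality and a union bound, $\rho_t\le1/(3HT)$ for all $t$, except with probability $36H^2JT^2/M^2\le\delta/3$.

Fix a run on this event. For a valid tree, (10), (13) and (14) hold at the root, with $\varepsilon_j$ and $\operatorname{Gap}$ computed in the tree game. For an invalid tree they hold after adding $3H$ to the right-hand side. We average these inequalities over the tree.

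The values of $W$ at the root do not depend on the tree. Any Markov policy of the true game, run in the random tree, generates a trajectory with its true law, because each step reveals a fresh sample from $\mathbb P_h$. Hence the mean of the tree's $\varepsilon_j$ is the true $\varepsilon_j$. For the same reason, testing against the best responses of the true game shows that the mean of the tree's gap is at least the true gap. The added error is $3H\rho_t\le1/T$. ∎

### C.3 Proof of Theorem 5.3

We use two standard bounds. Let $X_t\in[0,c]$ be adapted, and let $\mathbb E_t$ denote expectation given the history before episode $t$, excluding $I_t$. Each of
$$\sum_tX_t\le2\sum_t\mathbb E_tX_t+c\ell,\qquad\sum_t\mathbb E_tX_t\le2\sum_tX_t+2c\ell\tag{16}$$
fails with probability at most $e^{-\ell}$. Both follow from Markov's inequality for an exponential supermartingale, using $e^y\le1+2y$ and $e^{-y}\le1-y/2$ on $[0,1]$.

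We apply (16) a total of $2HJ+1$ times. Since $e^{-\ell}\le M^{-2}$, these applications and Lemma 5.2 hold together with probability at least $1-\delta$. Steps 1 and 2 hold for every $\eta\le1/(HJ)$.

**Step 1: cumulative width.** Fix $(j,h)$ and let $n$ be the final size of $\mathcal D_h^j$. For one target, let $w_\tau$ be the value of $w_f(z_h^\tau)$ in episode $\tau\in\mathcal D_h^j$. The elliptical potential argument gives
$$\sum_\tau\min\{1,w_\tau^2\}\le2\sum_\tau\log(1+w_\tau^2)=2\log\det\big(I+\mathbf K/(9\lambda)\big)\le4\Gamma.$$
The last step applies Definition 3.1 to the functions $f^\tau/3$, which take values in $[-H,H]$, padded with zero functions.

Since $2\beta\ge3H$, we have $\omega_h^j\le2\beta\sum_f\min\{1,w_f\}+6H/T$. By Cauchy–Schwarz,
$$\sum_{\tau\in\mathcal D_h^j}\omega_h^{j,\tau}(z_h^\tau)\le12\beta\sqrt{n\Gamma}+6H.\tag{17}$$

Let $\varepsilon_{j,h}^t$ be the step-$h$ term of $\varepsilon_j(x_1^t)$ in episode $t$. The variable $\mathbf 1\{I_t=(j,h)\}\,\omega_h^{j,t}(z_h^t)$ lies in $[0,3H]$ and has conditional mean $p_j\varepsilon_{j,h}^t$. By (16) and (17),
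$$n\le2p_jT+\ell,\qquad p_j\sum_t\varepsilon_{j,h}^t\le24\beta\sqrt{n\Gamma}+18H\ell.$$

If $p_jT\ge\ell$, then $n\le3p_jT$ and $18H\ell\le5\beta\sqrt{p_jT}$. Hence
$$p_j\sum_t\varepsilon_{j,h}^t\le48\beta\sqrt{p_jT(1+\Gamma)}.$$
If $p_jT<\ell$, the same bound follows from $p_j\sum_t\varepsilon_{j,h}^t\le3Hp_jT\le\beta\sqrt{p_jT}$. Summing over $h$ and substituting $p_j=\eta\kappa_j^2$ gives
$$\kappa_j\sum_t\varepsilon_j^t(x_1^t)\le E:=48H\beta\sqrt{T(1+\Gamma)/\eta}.\tag{18}$$

**Step 2: cumulative potential.** Let $Z_j=\kappa_j\sum_tW_1^{j,t}(x_1^t)$. For $j\le0$ we have $Z_j\le3H$, because $\kappa_j\le1/T$. For $j\ge1$, Lemma 5.2(a), (18) and $q\le\gamma^2$ give
$$Z_j\le\gamma Z_{j-1}+3E+2.$$
Since $1-\gamma=1/(2L)$ and $E\ge2$, induction yields
$$Z_j\le8LE\qquad\text{for all }j\le J.\tag{19}$$

**Step 3: regret.** The policy $\sigma^{j-1}$ is played with probability $H\eta\kappa_j^2$. Minimality of $R$ and $\gamma\ge15/16$ give
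$$\frac{\kappa_j^2}{\kappa_{j-1}\kappa_{j-1-R}}=\gamma^{-R-2}\le32H^2\gamma^{-3}\le40H^2.$$
By Lemma 5.2(b), Lemma 5.2(c) and (19),
$$\sum_t\mathbb E_t\operatorname{Gap}(\sigma^{(t)};x_1^t)\le1+Z_J+360H^4\eta\sum_{j=1}^JZ_{j-1-R}\le1+8LE\,(1+360H^4J\eta).$$
Take $\eta=1/(H^4J)$ and apply the first inequality in (16) with $c=2H$. The additive term satisfies $2H\ell\le E$ when $T\ge\ell$. When $T<\ell$, the whole regret is at most $2HT\le E$. In both cases,
$$\operatorname{Regret}(T)=O(LE)=O\big(\beta H^3L\sqrt{JT(1+\Gamma)}\big).$$
Finally, $L=O(H\log(AHT))$ and $J=O(H\log^2(AHT))$. ∎

### C.4 Proof of Corollary 5.5

By Lemma 5.2(c) and (19), the output has gap at most $(Z_J+1)/T\le(8LE+1)/T$. With $\eta=1/(HJ)$, this is
$$O\big(\beta H^{3/2}L\sqrt{J(1+\Gamma)/T}\big)=\tilde O\big(\beta H^3\sqrt{(1+\Gamma)/T}\big).\qquad∎$$

## D Proofs for Section 6

### D.1 Proof of Proposition 6.1

The states are two absorbing states $s_\pm$ with rewards $\pm1$, together with all *menus* $x=(v_1,\dots,v_d)$ of vectors in the unit ball of $\mathbb R^d$. Menus have reward zero. Let $e_0$ be an extra coordinate vector, and set
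$$\phi(s_\pm|x,a,b)=(e_0\pm v_a)/2,\qquad\phi(s_+|s_+,a,b)=\phi(s_-|s_-,a,b)=e_0.$$
All other features are zero. Let $\theta_h^*=e_0+\theta$, where $\theta\in\mathbb R^d$ and $\|\theta\|\le1$.

The conditions of Section 3.2 hold with $B=\sqrt2$, and $\Gamma_K(T,1)\le\frac{d+1}2\log(1+TH^2)$. The min-player has no effect. At a menu, action $a$ has value $(H-1)\langle v_a,\theta\rangle$.

(a) Start every episode at $(e_1,\dots,e_d)$, and let $\Delta=\frac18\sqrt{d/T}$. Under $\theta=0$, some first action $a$ is chosen at most $T/d$ times in expectation. Consider $\theta=2\Delta e_a$. The KL divergence from the first law of the run to the second is at most $4\Delta^2T/d=1/16$.

By Pinsker's inequality, under the second law $a$ is chosen at most $T/d+T/\sqrt{32}\le3T/4$ times in expectation. The expected regret is therefore at least $2\Delta(H-1)T/4=(H-1)\sqrt{dT}/16$.

(b) We use the following case of Jin (2026, Theorem 1). In each round, a learner picks a vector $v$ from a menu of $d$ unit-ball vectors in $\mathbb R^d$ and observes $Y\sim N(\langle v,\theta'\rangle,1)$. Let $T\ge d^2$. For every learner, there are a unit-ball $\theta'$ and a randomized menu rule, depending on $\theta'$ and the past, for which the expected pseudo-regret is $\Omega(d^{3/4}\sqrt T)$.

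Let $m=1+2\sqrt{\log T}$. We turn a learner for the game into a bandit learner. After observing $Y$, report the next state $s_+$ with probability $(1+\Pi_{[-m,m]}[Y]/m)/2$, and report $s_-$ otherwise. Clipping changes the mean of $Y$ by at most $e^{-(m-1)^2/2}=T^{-2}$. So the reported state is within $T^{-2}$, in total variation, of a transition of the game with $\theta=\theta'/m$.

Take the hard $\theta'$ and menu rule for this bandit learner. In the game, the adversary runs the same rule. After each episode it draws $Y$ from its conditional law in the simulation, given the chosen vector and the next state. The two processes are within $1/T$ in total variation, and the cumulative loss in value lies in $[0,2T]$. Hence the expected regret in the game is at least $\Omega(d^{3/4}\sqrt T)/m-2$. ∎

### D.2 Proof of Theorem 6.2

Every target is bounded by $3H$, so each response has an additional bias of at most $3H\iota$. By (15) and Cauchy–Schwarz, these biases change the estimate at $z$ by at most $3H\iota|\mathcal D_h^j|^{1/2}w_f(z)$. Passing from $\langle\phi_f(z),\theta_h^*\rangle$ to $\mathbb P_hf(z)$ costs another $3H\iota$. The enlarged intervals absorb both errors, so the proof of Lemma 5.2 applies unchanged.

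In (17), $\beta$ is replaced by $\beta+3H\iota\sqrt n$, and $18H\iota n$ is added. The right-hand side thus grows by at most $54H\iota n\sqrt{1+\Gamma}$. Inequality (17) is needed only in the case $p_jT\ge\ell$, where $n\le3p_jT$. Since $\kappa_j\le1$, (18) holds with $E$ increased by $324H^2\iota T\sqrt{1+\Gamma}$. Steps 2 and 3 of Appendix C.3 then give regret $O(LE)$ for this larger $E$, which is the claimed bound. ∎
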